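# RANSAC Beyond Linear Spans: An Approximation Scheme for the Dimension in Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many surplus dimensions an efficient algorithm must keep in order to capture an $r$-dimensional subspace from adversarially corrupted samples. The first stage of the RANSAC+ algorithm of Chen, Ma and Fattahi overestimates $r$ by a constant factor, and its second stage removes this factor in exponential time. We show that the factor can be brought arbitrarily close to one in polynomial time, for every absolutely continuous clean distribution. Our method replaces the span of a batch by an interpolating polynomial of degree $t$, whose derivatives reveal normals to the true subspace. Without noise, this takes essentially the $t$-th root of the overestimation ratio, for any outlier fraction below one. With Gaussian noise and up to 10% outliers, it returns $r+O(r/t)$ dimensions with an error linear in the noise level. Under the planted sparse vector conjecture, the hypotheses of the latter result do not allow a surplus of $r^{1-c}$ in polynomial time.

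## 1 Introduction

Robust subspace recovery (RSR) asks for the low-dimensional subspace $\mathcal S^\star\subseteq\mathbb R^d$ that carries a dataset, after part of the data has been tampered with. The RANSAC+ algorithm of Chen, Ma and Fattahi [1] splits this task in two. Its first stage quickly returns a subspace $\mathcal V$ that nearly contains $\mathcal S^\star$, but whose dimension $\hat r$ exceeds $r=\dim\mathcal S^\star$ by a constant factor. Its second stage removes the surplus at a cost exponential in $r$. We ask what lies between the two stages:

*Must every efficient algorithm overestimate the dimension by a fixed factor, or can the ratio $\hat r/r$ be brought arbitrarily close to one in polynomial time?*

We work in the model of [1].

**Assumption 1** (Contamination model). An $(\epsilon,\Sigma_\xi)$-corrupted sample $x_1,\dots,x_n$ is formed by drawing $n$ independent points from $\mathcal P$ and adding independent noise $\xi_i\sim N(0,\Sigma_\xi)$ to each. An adversary who sees everything then replaces $\lfloor\epsilon n\rfloor$ of them. The replaced points are *outliers* and the others are *inliers*. We write $\alpha=1-\epsilon$.

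**Assumption 2** (Clean distribution). The distribution $\mathcal P$ has mean zero and an unknown covariance $\Sigma^\star$ of unknown rank $r\ge1$, with range $\mathcal S^\star$.

Write $\Sigma^\star=MM^\top$ with $M\in\mathbb R^{d\times r}$. A clean sample is then $Mw$, where $w\in\mathbb R^r$ has identity covariance, and an inlier is $x_i=Mw_i+\xi_i$. We call $\mathcal P$ *absolutely continuous* if $w$ has a density. This property is assumed throughout [1].

### 1.1 Failure of the existing techniques

Suppose that there is no noise, $d$ is large, and the outliers are in general position. The span of a batch contains $\mathcal S^\star$ once the batch holds $r$ inliers. By then a random batch also holds about $\epsilon r/\alpha$ outliers, each of which adds a dimension. So even with the best batch size, the first stage of RANSAC+ has $\hat r/r\approx1/\alpha$.

The same ratio limits the usual ways of reducing the dimension further. Inside $\mathcal V$, the algorithm of Hardt and Moitra [2] needs $\alpha>r/\hat r$, and Tyler's M-estimator has its phase transition at the same point [3]. For worst-case data, [2] gives evidence from the Small Set Expansion hypothesis that this threshold cannot be lowered.

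### 1.2 Summary of contributions

We show that absolute continuity alone removes this barrier, with no restriction on the outliers.

In the noiseless case, a deterministic algorithm attains the ratio $\alpha^{-1/t}$, up to lower-order terms, in polynomial time for every fixed $t$. It works for every $\epsilon<1$, returning a short list when $\epsilon\ge1/2$.

In the noisy case, we attain the ratio $1+O(1/t)$. Polynomial interpolation is badly conditioned in general. Nevertheless, our error depends on the degree only through a small-ball constant, and has no further dependence on $r$, $d$ or the condition number of $\Sigma^\star$.

Finally, a reduction from the planted sparse vector problem indicates that, under this small-ball condition, a nearly linear surplus is unavoidable.

These gains cost samples: we need about $\binom{r+t}{t}$ of them, whereas [1] needs $O(r\log r)$.

### 1.3 Related works

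**Methods that overestimate the dimension.** Besides [1], the method of [4] tolerates arbitrary outliers and returns rank at most $15r$. Gao et al. [5] assume a subspace of dimension $(1-8\gamma)d$ close to a $1-\epsilon$ fraction of the points. They find one of dimension $(1-\gamma)d$ close to a $1-O(\epsilon/\gamma)$ fraction. This is informative only while the relative surplus is at least of order $\epsilon$.

**Methods with stronger assumptions.** The closest work is that of Bhaskara, Chen, Perreault and Vijayaraghavan [6]. They recover $\mathcal S^\star$ itself when $\alpha$ exceeds roughly $(r/d)^t$, by finding linear dependencies among tensor powers of the samples. Our dimension count comes from their work. However, they need the outliers to be randomly perturbed, so that no outlier takes part in a dependency, and they need inverse-polynomially small noise. Sum-of-squares methods [7, 8] allow arbitrary outliers, but require certificates of anti-concentration or hypercontractivity for $\mathcal P$. Absolute continuity supplies neither.

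**Sources of our techniques.** Reading normals from gradients of vanishing polynomials, and cutting by one hyperplane at a time, come from algebraic subspace clustering [9, 10], where all the data lie on a union of subspaces. Interpolating through corrupted points is the idea of Sudan's decoder [11]. Differentiating until a polynomial stops vanishing is used for the joints problem [12]. We also use Kane's strong anti-concentration [13] and the standard filter of robust statistics [14]. Our lower bound borrows the idea that sums of independent copies upgrade a linear guarantee to a polynomial one [15].

### 1.4 Notation

The spectral or Euclidean norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The projection onto $\mathcal V$ is $\mathrm P_{\mathcal V}$, the Jacobian of $F$ is $DF$, and $\gamma^\star_{\min}$ is the smallest nonzero eigenvalue of $\Sigma^\star$. The polynomials of degree at most $t$ on $\mathbb R^m$ form a space of dimension
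$$N_t(m)=\binom{m+t}{t}.$$
An integer $m\ge1$ is *admissible* if $N_t(m-1)\le n$, and we then set $B_m=\min\{n,N_t(m)-1\}$. A *window* is a set of cyclically consecutive indices in $[n]$. Running times refer to exact real arithmetic, with eigendecomposition counted as a polynomial-time operation.

## 2 Main results

Both of our algorithms call the following routine, which proposes directions that may be orthogonal to $\mathcal S^\star$.

> **Algorithm 1: Candidate normals**
>
> **Require:** the samples, a degree $t\ge 1$, and linearly independent $b_1,\dots,b_{\hat r}\in\mathbb R^d$.
>
> For every admissible $m\le\hat r$ and every window $W$ of length $B_m$:
> 1. Set $\Pi=[b_1\ \cdots\ b_m]^\top$ and $z_j=\Pi x_j$.
> 2. Find a nonzero polynomial $p$ on $\mathbb R^m$, of degree at most $t$, with $p(z_j)=0$ for all $j\in W$.
> 3. For every $j\in W$ and every multi-index $\beta$ with $|\beta|<t$, set $u=\nabla\partial^\beta p(z_j)$. If $u\neq0$, output the *candidate* $h=\Pi^\top u/\|u\|$.

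The polynomial in Line 2 exists because $B_m<N_t(m)$. Since $N_t(m)\le(t+1)N_t(m-1)\le(t+1)n$, the routine takes $d\cdot\mathrm{poly}(n,t)$ time.

Our first result concerns purely adversarial corruption.

**Theorem 1.** *Fix $\epsilon<1$. Let $\mathcal P$ be absolutely continuous and $\Sigma_\xi=0$. Given $O_\epsilon(N_t(r))$ samples, Algorithm 2 runs in $d\cdot\mathrm{poly}(n)$ time and returns at most $\lfloor1/\alpha\rfloor$ subspaces. With probability one, one of them contains $\mathcal S^\star$ and has dimension*
$$\hat r\le\min\left\{r+\frac{\epsilon}{1-\epsilon}\cdot\frac{r+1}{t},\ \ \alpha^{-1/t}(r+t)-t\right\}.$$

For $\epsilon<1/2$ the output is a single subspace. The degree $t$ interpolates between the two stages of RANSAC+:

- $t=1$ gives essentially the ratio $1/\alpha$ of the first stage.
- $t=\lceil 2\epsilon/(\alpha\eta)\rceil$ gives $\hat r\le(1+\eta)r$, in polynomial time for every fixed $\eta>0$.
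- The least $t>\epsilon(r+1)/\alpha$ gives exact recovery, with $2^{O_\epsilon(r)}$ samples and $d\cdot 2^{O_\epsilon(r)}$ time.

Our second result allows noise. It uses a degree-$t$ small-ball condition with a constant $\tau$ (Assumption 3). Every absolutely continuous distribution satisfies this condition for some $\tau>0$.

**Theorem 2.** *Let $\epsilon\le0.1$, and let $\mathcal P$ satisfy Assumptions 2 and 3. Given $O(N_t(r)+r\log(2r/\delta))$ samples, Algorithm 3 runs in $d\cdot\mathrm{poly}(n)$ time. With probability at least $1-\delta$, it returns a subspace $\mathcal V$ of dimension $\hat r\le r+O(r/t)$ such that*
$$\|(I_d-\mathrm P_{\mathcal V})x\|\le O\left(\tau^{-5}\sqrt{\frac{\operatorname{tr}\Sigma_\xi}{\gamma^\star_{\min}}}\right)\|x\|\qquad\text{for all }x\in\mathcal S^\star.$$

For constant $\tau$, this is the first-stage error bound of [1] without its term $\sqrt{r\|\Sigma_\xi\|/\gamma^\star_{\min}}$. Neither of our algorithms is given $r$.

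Our last result limits further improvement.

**Theorem 3.** *Assume the planted sparse vector conjecture (Section 5). For every $t$ there is a constant $\tau>0$ such that, for any fixed $\epsilon,c>0$, no polynomial-time algorithm finds $\mathcal V\supseteq\mathcal S^\star$ with $\hat r\le r+r^{1-c}$ for all $\mathcal P$ satisfying Assumptions 2 and 3. This holds with $\Sigma_\xi=0$ and any polynomial number of samples.*

## 3 Preliminaries

We begin with two facts about $N_t$.

**Lemma 1.**

*(a) If $K\ge1$ and $N_t(\hat r)\le KN_t(r)$, then $\hat r\le r+(K-1)(r+1)/t$ and $\hat r+t\le K^{1/t}(r+t)$.*

*(b) If $1\le L\le n$, then the least $m$ with $N_t(m)>L$ is admissible, and $B_m>L-1$.*

*Proof.* (a) We may assume $\hat r\ge r$. The increment $N_t(m+1)-N_t(m)=\binom{m+t}{t-1}$ is nondecreasing in $m$, and equals $tN_t(r)/(r+1)$ at $m=r$. This gives the first bound. The second follows from
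$$\frac{N_t(\hat r)}{N_t(r)}=\prod_{i=1}^t\frac{\hat r+i}{r+i}\ge\left(\frac{\hat r+t}{r+t}\right)^t.$$

(b) Since $N_t(0)=1$, we have $m\ge1$, and $N_t(m-1)\le L\le n$ by minimality. Both $n$ and $N_t(m)-1$ exceed $L-1$. ∎

The next lemma is uniform convergence for a class of VC dimension $O(N)$.

**Lemma 2** ([16, Chapter 4 and Theorem 8.3]). *There are universal constants $C_1,c_1>0$ with the following property. Let $F(a,w)$ be a polynomial of degree at most two in $a\in\mathbb R^N$, and let $w_1,\dots,w_B$ be i.i.d. with $B\ge C_1N$. With probability at least $1-e^{-c_1B}$, simultaneously for all $a$, the fraction of indices with $F(a,w_i)\ge0$ is within $0.01$ of $\mathbb P(F(a,w_1)\ge0)$.*

**Lemma 3** (Matrix Chernoff bound [17]). *Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then $\mathbb P(\|\sum_iX_i\|\ge2\mu)\le r(e/4)^{\mu/R}$.*

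**Lemma 4.** *For a matrix $Y$, a standard Gaussian vector $g$ and $s>0$, we have $\mathbb P(\|Yg\|<s\|Y\|_F)\le\sqrt e\,s$.*

*Proof.* Normalize so that the singular values satisfy $\sum_i\sigma_i^2=1$. By Markov's inequality, the probability is at most
$$\sqrt e\;\mathbb E e^{-\|Yg\|^2/(2s^2)}=\sqrt e\prod_i(1+\sigma_i^2/s^2)^{-1/2}\le\sqrt e\,(1+s^{-2})^{-1/2}\le\sqrt e\,s.\qquad∎$$

The following condition is a quantitative substitute for absolute continuity. For $f(w)=v^\top w$, it is exactly the small-ball condition of [1].

**Assumption 3** (Degree-$t$ small-ball condition). There is $\tau\in(0,1]$ such that every polynomial $f$ on $\mathbb R^r$ of degree at most $t$ satisfies, with probability at least $3/4$,
$$|f(w)|\ge\tau\|\nabla f(w)\|.\tag{1}$$

**Lemma 5.**

*(a) If $\mathcal P$ is absolutely continuous, then for every $t$, Assumption 3 holds with some $\tau>0$.*

*(b) If $w=w'+\sigma g$, where $g$ is standard Gaussian and independent of $w'$, then it holds with $\tau=\Omega(\sigma/t^2)$, independently of $r$.*

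*Proof.* (a) Otherwise there are $\tau_k\to0$ and polynomials $f_k$, with unit coefficient vectors, such that $\mathbb P(|f_k(w)|<\tau_k\|\nabla f_k(w)\|)>1/4$. Pass to a subsequence with $f_k\to f\ne0$. The indicators of these events tend to zero wherever $f(w)\neq0$, hence almost surely. This contradicts dominated convergence.

(b) By [13, Lemma 9], every nonzero polynomial $Q$ of degree at most $t$ satisfies $\mathbb P(|Q(g)|\le s|\langle\nabla Q(g),g'\rangle|)=O(t^2s)$, where $g'$ is an independent copy of $g$. Given $g$, we have $|\langle\nabla Q(g),g'\rangle|\ge\|\nabla Q(g)\|$ with probability at least $0.3$. Hence $\mathbb P(|Q(g)|\le s\|\nabla Q(g)\|)=O(t^2s)$. Apply this to $Q(g)=f(w'+\sigma g)$, conditionally on $w'$. ∎

Call a finite nonempty family $(w_j)_{j\in J}$ *spread* if every polynomial $f$ of degree at most $t$ satisfies (1) at $0.4|J|$ or more of its points. This property extends to polynomial maps, with no loss in the number of components.

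**Lemma 6.** *Let $(w_j)_{j\in J}$ be spread, and let $F:\mathbb R^r\to\mathbb R^L$ be a polynomial map of degree at most $t$. Then $\|DF(w_j)\|_F\le(10/\tau)\|F(w_j)\|$ for some $j\in J$.*

*Proof.* Suppose not, and set $f=g^\top F$ for a standard Gaussian $g\in\mathbb R^L$. Fix $j$. We have $|f(w_j)|\le2\|F(w_j)\|$ with probability at least $0.95$. By Lemma 4, $\|\nabla f(w_j)\|\ge\|DF(w_j)\|_F/5$ with probability at least $0.67$. When both hold, (1) fails at $w_j$. So the expected number of points satisfying (1) is at most $0.38|J|$, a contradiction. ∎

## 4 Proposed Algorithms

In the noiseless case, the idea is as follows. A polynomial in $m$ variables can be made to vanish on $N_t(m)-1$ samples, whatever they are. If $N_t(r)$ of them are inliers, it must vanish on the whole image of $\mathcal S^\star$. There is room for this once $(m/r)^t$ exceeds about $1/\alpha$. The adversary may force the gradient to vanish along the subspace too, but cannot force all derivatives to do so. The last derivative that vanishes supplies a normal.

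> **Algorithm 2: Noiseless recovery**
>
> **Require:** the samples, a degree $t$, and a list size $\ell$.
>
> Set $\mathcal R=[n]$. While $|\mathcal R|>n/(\ell+1)$:
> 1. Set $\mathcal V=\operatorname{span}\{x_i:i\in\mathcal R\}$.
> 2. Run Algorithm 1 with a basis of $\mathcal V$, on all $n$ samples.
> 3. If, for some candidate $h$, more than $n/(\ell+1)$ indices $i\in\mathcal R$ have $x_i\in\mathcal V\cap h^\perp$, set $\mathcal V\leftarrow\mathcal V\cap h^\perp$ and go to Line 2.
> 4. Output $\mathcal V$, and delete from $\mathcal R$ every $i$ with $x_i\in\mathcal V$.

With noise, the normals are only approximate, and cutting along them would accumulate errors. We use them instead to expose outliers. After whitening, every direction has total variance one. In an approximately normal direction, most of this variance must come from outliers, so a normal of modest accuracy suffices to filter.

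> **Algorithm 3: Noisy recovery**
>
> **Require:** the samples, $t$, $\tau$, and $\operatorname{tr}\Sigma_\xi$.
> 1. Set $\nu=10\sqrt{\operatorname{tr}\Sigma_\xi}$, $\zeta=10^{-6}\tau^4$, $\lambda=\nu/\zeta$, and $\omega_i=1$ for all $i$.
> 2. Form $\Sigma_\omega=\frac1n\sum_i\omega_ix_ix_i^\top$. Let $(\gamma_l,v_l)$, $l\le\hat r$, be its orthonormal eigenpairs with $\gamma_l>\lambda^2$.
> 3. Run Algorithm 1 with $b_l=\gamma_l^{-1/2}v_l$. *Accept* a candidate $h$ if $|h^\top x_i|\le\tau/4$ for at least $n/2$ indices $i\in[n]$.
> 4. If some $h$ is accepted, set $s_i=(h^\top x_i)^2$ and $\omega_i\leftarrow\omega_i\big(1-s_i/\max_{j:\,\omega_j>0}s_j\big)$ for all $i$, and go to Line 2.
> 5. Return $\mathcal V=\operatorname{span}\{v_1,\dots,v_{\hat r}\}$.

### 4.1 Analysis of the Noiseless Algorithm

The following statement implies Theorem 1, by Lemma 1(a) and the choice $\ell=\lfloor1/\alpha\rfloor$.

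**Theorem 4.** *Let $\mathcal P$ be absolutely continuous, $\Sigma_\xi=0$, $\alpha>1/(\ell+1)$, and*
$$n\ge\max\left\{\frac{N_t(r)}{\alpha},\ \frac{\ell r}{\alpha-1/(\ell+1)}\right\}.$$
*Then Algorithm 2 outputs at most $\ell$ subspaces in $d\cdot\mathrm{poly}(n)$ time. With probability one, one of them contains $\mathcal S^\star$ and has a dimension $\hat r$ with $N_t(\hat r)\le N_t(r)/\alpha$.*

The proof uses only two properties of $w_1,\dots,w_n$:

- **(G1)** Any $r$ of them are linearly independent.
- **(G2)** No nonzero polynomial of degree at most $t$ vanishes at $N_t(r)$ of them.

Both say that finitely many determinants do not vanish, and each determinant is a nonzero polynomial in the samples. So both hold almost surely. They hold for all subsets at once, so the adversary's choice is irrelevant.

#### 4.1.1 Step 1: A large dimension yields an exact normal

**Proposition 1.** *Under the conditions of Theorem 4, if $N_t(\hat r)>N_t(r)/\alpha$, then Algorithm 1 outputs a candidate orthogonal to $\mathcal S^\star$.*

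*Proof.* Apply Lemma 1(b) with $L=N_t(r)/\alpha$ to obtain an admissible $m\le\hat r$. On average, a window of length $B_m$ holds at least $\alpha B_m>N_t(r)-1$ inliers. Hence some window $W$ holds at least $N_t(r)$ inliers. Let $p$ be its polynomial, and set $A=\Pi M$.

Call a polynomial $Q$ on $\mathbb R^m$ *null* if $Q(Aw)=0$ for all $w$. By (G2), $p$ is null. Some derivative of $p$ is a nonzero constant, which is not null. So there are $\beta$ with $|\beta|<t$ and a coordinate $l$ such that $Q=\partial^\beta p$ is null and $\partial_lQ$ is not.

By (G2) again, $\partial_lQ(Aw_j)\ne0$ for some inlier $j\in W$. Thus $u=\nabla Q(z_j)\neq0$. Differentiating the identity $Q(Aw)=0$ at $w_j$ gives $M^\top\Pi^\top u=A^\top u=0$. ∎

#### 4.1.2 Proof of Theorem 4

Every candidate is a nonzero vector of $\mathcal V$, so each cut in Line 3 lowers the dimension. Each output deletes more than $n/(\ell+1)$ indices, so there are at most $\ell$ outputs. Since $t<N_t(r)\le n$, the running time follows.

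By (G1), an output that does not contain $\mathcal S^\star$ deletes at most $r-1$ inliers. Until some output contains $\mathcal S^\star$, the number of inliers in $\mathcal R$ is therefore at least
$$\alpha n-\ell(r-1)>\frac n{\ell+1},$$
and the loop continues. So some output contains $\mathcal S^\star$. Let $\mathcal V$ be the first such output.

If $N_t(\dim\mathcal V)>N_t(r)/\alpha$, Proposition 1 gives a candidate $h$ with $\mathcal S^\star\subseteq\mathcal V\cap h^\perp$. This candidate passes the test in Line 3, so $\mathcal V$ would not have been output. ∎

### 4.2 Analysis of the Noisy Algorithm

We now prove the precise form of Theorem 2.

**Theorem 5.** *There are universal constants $C,C_0$ with the following property. Let $\epsilon\le0.1$, let $\mathcal P$ satisfy Assumptions 2 and 3, and let $n\ge C(N_t(r)+r\log(2r/\delta))$. Then Algorithm 3 runs in $d\cdot\mathrm{poly}(n)$ time and, with probability at least $1-\delta$,*
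$$\hat r\le r+\frac{C_0(r+1)}{t},\qquad\|(I_d-\mathrm P_{\mathcal V})M\|\le4\cdot10^7\,\tau^{-5}\sqrt{\operatorname{tr}\Sigma_\xi}.$$

Theorem 2 follows because $x=Mw$ implies $\|w\|\le\|x\|/\sqrt{\gamma^\star_{\min}}$.

The proof has three steps. We first isolate the properties of the sample that we need. We then show that Algorithm 1 is stable under perturbations. Finally, we show that the filter preserves $\mathcal S^\star$.

#### 4.2.1 Step 1: The sample is regular

Call an index $i$ *tame* if $\|\xi_i\|\le\nu$ and $\|w_i\|^2\le100r$. By Markov's inequality, this has probability at least $0.98$. Let $\mathcal G$ be the set of tame inliers. For a large universal integer $C_0$, let $m_0$ be the least integer with $N_t(m_0)>C_0N_t(r)$. Taking $C\ge C_0$, Lemma 1(b) shows that $m_0$ is admissible and that $B:=B_{m_0}\ge C_0N_t(r)$.

**Proposition 2.** *With probability at least $1-\delta$, the following hold.*

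- **(E1)** *$|\mathcal G|\ge0.87n$.*
- **(E2)** *For every $v\in\mathbb R^r$, at least $0.6n$ indices $i\in\mathcal G$ satisfy $|v^\top w_i|\ge\tau\|v\|$.*
- **(E3)** *$\frac1n\sum_{i\in\mathcal G}w_iw_i^\top\preceq2I_r$.*
- **(E4)** *For some window $W$ of length $B$, the family $(w_j)_{j\in W\cap\mathcal G}$ is spread.*

*Proof.* Call an index set $W$ *regular* if two conditions hold: at least $0.97|W|$ of its indices are tame, and for every $f$ of degree at most $t$, at least $0.7|W|$ of its indices are tame and satisfy (1). Regularity depends only on the data before corruption.

The expression $f(w)^2-\tau^2\|\nabla f(w)\|^2$ is quadratic in the $N_t(r)$ coefficients of $f$. By Lemma 2 and Hoeffding's inequality, a fixed set with $|W|\ge C_0N_t(r)$ is irregular with probability at most $e^{-c_2|W|}$, for a universal $c_2>0$. Regularity of $[n]$ gives (E1) and (E2), as there are at most $0.1n$ outliers.

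Apply Lemma 3 to $X_i=w_iw_i^\top\mathbf 1\{i\text{ is tame}\}$, with $R=100r$ and $\mu=n$. This gives (E3), except with probability $r(e/4)^{n/(100r)}$.

For (E4), fix $K=\lfloor n/B\rfloor$ disjoint windows of length $B$, so that $KB\ge n/2$. For large $C_0$, the probability that at least $K/3$ of them are irregular is at most
$$2^Ke^{-c_2BK/3}\le e^{-c_2n/12}.$$
There are at most $0.2KB$ outliers, so at most $2K/3$ of these windows hold more than $0.3B$ outliers. Outside the exceptional event, some regular window therefore holds at most $0.3B$ outliers. For every $f$, at least $0.4B$ of its indices lie in $\mathcal G$ and satisfy (1), which is (E4).

For large $C$, the three failure probabilities sum to at most $\delta$. ∎

#### 4.2.2 Step 2: Interpolation yields an approximate normal

We have no control over the coefficients of $p$, so we compare $p$ only with its own derivatives.

**Proposition 3.** *Let $(w_j)_{j\in J}$ be spread, $A\in\mathbb R^{m\times r}$, and $0<\zeta\le1$. Suppose that $\|z_j-Aw_j\|\le\zeta$ for all $j\in J$, and that a nonzero polynomial $p$ of degree at most $t$ vanishes at all these $z_j$. Then some nonzero $u=\nabla\partial^\beta p(z_j)$, with $j\in J$ and $|\beta|<t$, satisfies*
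$$\|A^\top u\|\le e\left(\frac{10}\tau+\|A\|\right)\sqrt\zeta\,\|u\|.$$

*Proof.* Set $\rho=\sqrt\zeta$. Let $\Phi(z)$ be the vector with entries $\rho^k\partial_{l_1}\cdots\partial_{l_k}p(z)$, over all $0\le k\le t$ and all ordered tuples $(l_1,\dots,l_k)$. Differentiation raises $k$ by one, and derivatives of order above $t$ vanish. Therefore
$$\rho^2\|D\Phi(z)\|_F^2=\|\Phi(z)\|^2-p(z)^2,\qquad\rho^2\|D^2\Phi(z)\|_F\le\|\Phi(z)\|.\tag{2}$$
Some entry of $\Phi$ is a nonzero constant, so $\Phi$ never vanishes. By (2), $\log\|\Phi\|$ is $(1/\rho)$-Lipschitz. Since $\zeta\le\rho$, we have $\|\Phi\|\le e\|\Phi(z_j)\|$ on the segment from $z_j$ to $Aw_j$.

Lemma 6, applied to $F(w)=\Phi(Aw)$, gives $j\in J$ with
$$\|D\Phi(Aw_j)A\|_F\le\frac{10}\tau\|\Phi(Aw_j)\|\le\frac{10e}\tau\|\Phi(z_j)\|.$$
Integrating the second bound in (2) along the segment gives
$$\|D\Phi(z_j)-D\Phi(Aw_j)\|_F\le\zeta\rho^{-2}e\|\Phi(z_j)\|=e\|\Phi(z_j)\|.$$
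Finally, $p(z_j)=0$ and (2) give $\|\Phi(z_j)\|=\rho\|D\Phi(z_j)\|_F$. In particular $D\Phi(z_j)\ne0$, and
$$\|D\Phi(z_j)A\|_F\le e\left(\frac{10}\tau+\|A\|\right)\rho\,\|D\Phi(z_j)\|_F.$$
Some nonzero row of $D\Phi(z_j)$ satisfies the same inequality. Every nonzero row is a multiple of some $\nabla\partial^\beta p(z_j)^\top$ with $|\beta|<t$. ∎

#### 4.2.3 Step 3: Filtering preserves the true subspace

In Algorithm 3, every matrix $\Pi$ satisfies $\Pi\Sigma_\omega\Pi^\top=I_m$ and $\nu\|\Pi\|\le\zeta$. The latter is trivial when $\nu=0$. Hence every candidate satisfies
$$h^\top\Sigma_\omega h=1,\qquad\nu\|h\|\le\zeta.\tag{3}$$
Together with (E3), this gives
$$\Big(\frac1n\sum_{i\in\mathcal G}(h^\top x_i)^2\Big)^{1/2}\le\sqrt2\,\|M^\top h\|+\zeta.\tag{4}$$

**Proposition 4.** *Assume (E1)–(E3). Throughout Algorithm 3, every $y\in\mathbb R^d$ satisfies*
$$\|M^\top y\|\le\frac2\tau\left(\sqrt{y^\top\Sigma_\omega y}+\nu\|y\|\right).\tag{5}$$

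*Proof.* Let $h$ be accepted. Since $0.6n+0.5n>n$, (E2) gives an index $i\in\mathcal G$ with both $|h^\top Mw_i|\ge\tau\|M^\top h\|$ and $|h^\top x_i|\le\tau/4$. By (3), $|h^\top\xi_i|\le\zeta$, so $\|M^\top h\|\le1/4+\zeta/\tau\le0.26$.

Now (4) gives $\sum_{i\in\mathcal G}\omega_is_i\le n/2$, whereas (3) gives $\sum_i\omega_is_i=n$. So Line 4 removes at least as much weight outside $\mathcal G$ as inside it. At all times, therefore,
$$\sum_{i\in\mathcal G}(1-\omega_i)\le n-|\mathcal G|\le0.13n.$$
By (E2),
$$\frac1n\sum_{i\in\mathcal G}\omega_i(y^\top Mw_i)^2\ge(0.6-0.13)\,\tau^2\|M^\top y\|^2\ge\frac{\tau^2}4\|M^\top y\|^2.$$
On $\mathcal G$ we have $Mw_i=x_i-\xi_i$ and $\|\xi_i\|\le\nu$. Minkowski's inequality now gives (5). ∎

#### 4.2.4 Proof of Theorem 5

By (3), the maximum in Line 4 is positive. Each update sets one more weight to zero, so there are at most $n$ updates. This gives the running time. From now on, assume (E1)–(E4).

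*Error.* At termination, every unit vector $y\perp\mathcal V$ has $y^\top\Sigma_\omega y\le\lambda^2$. By (5), $\|M^\top y\|\le4\lambda/\tau$, which is the claimed bound.

*Dimension.* Suppose that $\hat r\ge m_0$ at termination. Then Algorithm 1 examined $m=m_0$ and the window $W$ of (E4). Set $A=\Pi M$. Applying (5) to $y=\Pi^\top u$ for unit vectors $u$ gives $\|A\|\le4/\tau$. For $j\in W\cap\mathcal G$, we have $\|z_j-Aw_j\|=\|\Pi\xi_j\|\le\zeta$. Proposition 3 then gives a candidate $h$ with
$$\|M^\top h\|\le e\cdot\frac{14}\tau\cdot\frac{\tau^2}{1000}\le\frac\tau{20}.$$
For this $h$, the right side of (4) is at most $\tau/8$. So at most $n/4$ indices in $\mathcal G$ have $|h^\top x_i|>\tau/4$, and by (E1) at least $0.62n$ do not. Thus $h$ is accepted, which contradicts termination.

Hence $\hat r<m_0$, that is, $N_t(\hat r)\le C_0N_t(r)$. Lemma 1(a) completes the proof. ∎

## 5 A Lower Bound on the Surplus

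In the *planted sparse vector problem* with sparsity $\kappa\in(0,1)$, a uniformly random unit vector $v\in\mathbb R^q$ is hidden. We observe $K=\lceil q^{3/2}\rceil$ vectors
$$a_i=\tilde a_i+\beta_iv.$$
Given $v$, all the variables are independent, $\tilde a_i\sim N(0,I_q-vv^\top)$, and $\beta_i$ is zero with probability $1-\kappa$ and $N(0,1/\kappa)$ otherwise. The task is to find $\pm v$, which reveals the sparse vector $(\beta_i)$ up to sign.

Mao and Wein [18] conjecture that no polynomial-time algorithm does so with high probability when $q\kappa$ exceeds $\sqrt K$ by a polylogarithmic factor, and they prove a low-degree lower bound in that regime. The regime includes every fixed $\kappa$ above. We read the conjecture in the computational model of Section 1.4. Theorem 3 then follows from the next statement, which is unconditional.

**Theorem 6.** *For every $t$ there is $\tau>0$ with the following property. Fix $\epsilon,c\in(0,1)$. Suppose that, for every $\mathcal P$ satisfying Assumptions 2 and 3, an algorithm uses $\mathrm{poly}(d)$ time and $(\epsilon,0)$-corrupted samples, and with probability at least $2/3$ returns $\mathcal V\supseteq\mathcal S^\star$ of dimension at most $r+r^{1-c}$. Then the planted sparse vector problem with $\kappa=\epsilon/(800t)$ can be solved in polynomial time with probability $1-o(1)$.*

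The main step is to produce Assumption 3 from a linear small-ball condition.

**Lemma 7.** *Let $y\in\mathbb R^r$ satisfy $\mathbb P(|h^\top y|<\tau_0\|h\|)\le0.1$ for all $h$. Let $s=20t$, let $y_1,\dots,y_s$ be independent copies of $y$, and let $\theta\sim N(0,I_s)$ be independent of them. Then $w=s^{-1/2}\sum_j\theta_jy_j$ satisfies Assumption 3 with a constant $\tau$ depending only on $t$ and $\tau_0$.*

*Proof.* Write $[Q]$ for the largest absolute value of a coefficient of $Q$. By the compactness argument of Lemma 5(a) and Markov's inequality, there are $c_t,C_t>0$ such that every $Q$ of degree at most $t$ in $s$ variables satisfies
$$\mathbb P(|Q(\theta)|<c_t[Q])\le0.05,\qquad\mathbb P(|Q(\theta)|>C_t[Q])\le0.05.$$
Fix $f$, take a further independent copy $y_0$, and define the random polynomial
$$H(\mu_0,\dots,\mu_s)=f\Big(s^{-1/2}\sum_{j=0}^s\mu_jy_j\Big).$$
Call $j$ *essential* if $\mu_j$ divides every monomial whose coefficient has absolute value $[H]$. At most $t$ indices are essential. By exchangeability, $0$ is essential with probability at most $t/(s+1)<0.05$.

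Set $Q_0=H(0,\cdot)$ and $Q_1=\partial_{\mu_0}H(0,\cdot)$. Then $[Q_1]\le[H]$, and $[Q_0]=[H]$ unless $0$ is essential. Moreover, $Q_0(\theta)=f(w)$ and $Q_1(\theta)=s^{-1/2}\nabla f(w)^\top y_0$, where $y_0$ is independent of $w$. Except with probability $3(0.05)+0.1=1/4$, we conclude that
$$|f(w)|\ge c_t[H]\ge\frac{c_t}{C_t}|Q_1(\theta)|\ge\frac{c_t\tau_0}{C_t\sqrt s}\|\nabla f(w)\|.\qquad∎$$

### 5.1 Proof of Theorem 6

Let $\mathcal I=\{i:\beta_i=0\}$ and $\widehat\Sigma=|\mathcal I|^{-1}\sum_{i\in\mathcal I}a_ia_i^\top$. With probability $1-o(1)$, the instance has the following properties:

- $|\mathcal I|\ge(1-2\kappa)K$, by Hoeffding's inequality.
- The eigenvalues of $\widehat\Sigma$ on $v^\perp$ lie in $[1/2,2]$, since $|\mathcal I|/q\to\infty$ [19, Theorem 6.1].
- For every $h\in v^\perp$, at least 95% of the indices $i\in\mathcal I$ have $|a_i^\top h|\ge\|h\|/20$, by Lemma 2.

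Fix such an instance. Set $s=20t$ and $k=\lceil q^{1/c}\rceil$. Generate each sample in $\mathbb R^{q\times k}$ as
$$x=s^{-1/2}\sum_{j=1}^s\theta_j\,a_{i_j}g_j^\top,$$
where the $i_j$ are uniform in $[K]$, $\theta_j\sim N(0,1)$ and $g_j\sim N(0,I_k)$, all independent.

*The clean distribution.* Let $\mathcal P$ be the law of $x$ given that all $i_j$ lie in $\mathcal I$. It has mean zero and covariance $\widehat\Sigma\otimes I_k$. Hence $\mathcal S^\star=\{Y:v^\top Y=0\}$ and $r=(q-1)k$.

*The small-ball condition.* Up to a rotation, the normalized clean sample has the form in Lemma 7 with $y=\widehat\Sigma^{-1/2}a_ig^\top$, where $i$ is uniform in $\mathcal I$ and the inverse is taken on $v^\perp$. For $Y\in\mathcal S^\star$, we have $\langle Y,y\rangle=a_i^\top\widehat\Sigma^{-1/2}Yg$. By Lemma 4, $\|Yg\|\ge\|Y\|_F/40$ with probability at least $0.95$. The last two properties of the instance then give $|\langle Y,y\rangle|\ge\|Y\|_F/1200$ with probability at least $0.9$. So $\mathcal P$ satisfies Assumption 3 with $\tau$ depending only on $t$.

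*The corruption.* A sample uses an index outside $\mathcal I$ with probability at most $2\kappa s=\epsilon/20$. Regard each such sample as the replacement of an independent draw from $\mathcal P$. By Markov's inequality, there are at most $\epsilon n$ of them with probability at least $0.95$. So the generated samples can be coupled to equal an $(\epsilon,0)$-corrupted sample with that probability.

*Decoding.* With probability at least $2/3-0.05$, the algorithm returns $\mathcal V\supseteq\mathcal S^\star$ of dimension at most $r+r^{1-c}$. Since $r^{1-c}<qk^{1-c}\le k$, this dimension is less than $qk$. Every nonzero element of $\mathcal V^\perp$ has the form $vb^\top$, and so reveals $\pm v$.

The answer can be verified, because the first and third properties make $\pm v$ the only unit vectors orthogonal to more than half of the $a_i$. Repeating the procedure $q$ times gives success probability $1-o(1)$. ∎

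## 6 Conclusions

The constant-factor overestimation in the first stage of RANSAC+ is a limitation of linear spans. Interpolation in degree $t$ reduces the surplus to $O(r/t)$ in polynomial time, against arbitrary outliers and in the presence of noise. Under the planted sparse vector conjecture, the degree-$t$ small-ball condition does not permit a surplus of $r^{1-c}$.

We have not shown that the rate $1/t$, or the sample size $N_t(r)$, is optimal. In addition, the hard distributions of Section 5 are not absolutely continuous. Our results therefore leave open whether absolute continuity allows exact recovery in polynomial time from perfectly noiseless data.
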